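\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tc}{\underline{t}^{c}}
\newcommand{\ts}{\underline{t}^{s}}
\newcommand{\tx}{\underline{t}^{*}}

\begin{document}

\title{Optimal Test-Optional Admissions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How should a college under social pressure treat applicants who withhold their test scores? Dessein, Frankel, and Kartik characterize an optimal policy when the college may impute any score it likes to a non-submitter. This paper proves their characterization in about a page. The argument discards one of the college's two disagreement costs, maximizes what remains, and observes that the maximizer never incurs the discarded cost. It allows randomized acceptance and covers both kinds of score distribution in their model: atomless, and discrete without accumulation points.
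\end{abstract}

\section{Introduction}

Many U.S. colleges let applicants decide whether to report a test score. \citet{DFK}, henceforth DFK, explain why a college might want to forgo this information. In their model, the college pays a cost whenever ``society'' disagrees with an admission decision, and pooling applicants can reduce that cost.

DFK's main result, their Propositions 2 and 3, describes an optimal policy under \emph{flexible imputation}, where the college chooses the score it assigns to non-submitters.\footnote{Numbering and descriptions of DFK's proofs refer to the November 2024 version of arXiv:2304.07551. I have not compared its appendix with the one printed in the journal.} Take a group of applicants who look alike apart from their scores. If the college is less selective than society for this group, it either admits everyone without seeing scores or reproduces the test-mandatory outcome. If it is more selective, it admits exactly the submitters, and it imputes a score between its test-mandatory bar and its own ideal bar. DFK's conclusions about who gains and who loses under flexible imputation follow from this result.

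The answer is simple, but its proof has many parts. It uses one lemma on optimal acceptance and another, in three parts, on splitting pools of applicants. The less selective case is handled by following the college's payoff across several ranges of the imputation. The more selective case divides into three cases, two of which divide again. The argument is written for distributions with a density, with a remark that it extends to others.

This paper bounds the college's payoff instead of computing it. Society can object to an admission or to a rejection. For a less selective college, ignore its objections to rejections. Two one-line inequalities then identify the two candidate policies. For a more selective college, ignore its objections to admissions. The payoff is then at most the minimum of two single-peaked functions of the admission cutoff. The two peaks are the endpoints of DFK's interval, and the crossing point of the functions gives DFK's formula for the imputation. No derivatives, densities, or comparisons between pools are needed.

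Section~\ref{sec:example} gives an example. Section~\ref{sec:model} sets out the model, in which scores are atomless or discrete without accumulation points, and Section~\ref{sec:main} states the result. Its entire proof is in Appendix~\ref{app:main}. Section~\ref{sec:further}, on which that proof does not rely, applies similar bounds to more general policies.

\paragraph{Related literature.} The model and Propositions~\ref{prop:less} and~\ref{prop:more} are DFK's, and theirs is the only earlier proof I know. I also borrow from their informal discussion, which explains the value of pooling by Jensen's inequality and divides the less selective case according to whether non-submitters are admitted. The reduction to deterministic rules is standard, and a version appears in their Appendix B. What this paper adds is the use of one-sided bounds, chiefly \eqref{eq:min} below, in place of their lemmas and case analysis.

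The problem is close to Bayesian persuasion \citep{KG}. A more selective college's value is concave and then convex in the posterior mean score. Objectives of that shape are known to favor pooling low states and revealing high ones \citep{K18,DM,KMZ}. Part~2 of Proposition~\ref{prop:general} is an instance of this principle, and its proof is a special case of the duality arguments in that literature. Unrestricted persuasion does not deliver all of DFK's result, however. A less selective college would like to pool high scores, but it cannot keep low scorers out of an admitted pool of non-submitters. And with discrete scores, even a more selective college may be unable to reach the unrestricted optimum (Example~\ref{ex:atoms}).

\citet{KLZ} address the latter difficulty for monotone signals, with finitely many states and a smooth, strictly S-shaped objective. They reduce to cutoffs by merging and splitting pools, and then show that the payoff is quasiconcave in the cutoff. The proof of Proposition~\ref{prop:more} also reduces to cutoffs and then locates the best one, but here a single inequality accomplishes both steps.

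\section{An Illustrative Example}
\label{sec:example}

The following bars come from DFK's introduction. Admitting a student with score $t$ is worth $t-55$ to the college and $t-25$ to society. Let $t$ be uniform on $[0,100]$. The college maximizes its own utility less society's loss from the decisions that society, given the available information, would reverse.

Suppose the college admits the students with scores above $\theta$. If it paid nothing for disagreement, it would get
\[
C(\theta)=\int_\theta^{100}\frac{t-55}{100}\,\mathrm dt=\frac{2025-(\theta-55)^2}{200}.
\]
But however little society learns about scores, it could reverse all of the rejections. So the college pays at least society's total utility from the rejected students, and it gets at most
\[
M(\theta)=C(\theta)-\int_0^{\theta}\frac{t-25}{100}\,\mathrm dt=11-\frac{(\theta-40)^2}{100}.
\]
Now $C(\theta)\le 10$ for $\theta\le 50$, and $M(\theta)\le 10$ for $\theta\ge 50$. Hence the college cannot get more than $10$. It gets exactly $10$ by imputing a score of $50$ and admitting only submitters: the rejected pool has mean $25$, so society objects to nothing.

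\section{A Model of Admissions}
\label{sec:model}

\subsection{Primitives}

DFK's characterization holds the student's non-test characteristics fixed, so I omit them from the notation. Write $z^+:=\max\{z,0\}$, $z^-:=\max\{-z,0\}$, and $\E[Z;D]:=\E[Z\mathbf 1_D]$.

\paragraph{Scores and preferences.} The score $t\in\R$ has distribution function $F$, with $\E|t|<\infty$. As in DFK, $F$ is either atomless or supported on a set with no accumulation points. Admission is worth $u^c(t)$ to the college and $u^s(t)$ to society, where both functions are affine and strictly increasing. Rejection is worth zero to both.

\paragraph{Policies.} A \emph{policy} consists of an imputation $\tau\in[-\infty,\infty]$ and a weakly increasing acceptance rule $\alpha:[-\infty,\infty]\to[0,1]$. The student submits if and only if $t>\tau$, and is admitted with probability
\[
a:=\alpha(\max\{t,\tau\}).
\]
Let $L(\theta):=\E[t\mid t\le\theta]$, with $L(\theta):=\inf\operatorname{Supp}F$ when $\theta\le\inf\operatorname{Supp}F$. Society's expected utility from admission, given what it sees, is
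\[
\sigma:=\begin{cases}u^s(t)&\text{if }t>\tau,\\ u^s(L(\tau))&\text{if }t\le\tau.\end{cases}
\]

\paragraph{College's problem.} For a fixed $\delta>0$, the college pays $\delta\sigma^-$ if it admits and $\delta\sigma^+$ if it rejects. It chooses a policy to maximize
\begin{equation}
\label{eq:V}
V:=\E[a\,u^c(t)]-\underbrace{\delta\,\E[a\,\sigma^-]}_{\text{admission cost}}-\underbrace{\delta\,\E[(1-a)\,\sigma^+]}_{\text{rejection cost}}.
\end{equation}
Among non-submitters, $a$ is constant and $\sigma$ is the mean of $u^s(t)$. Therefore
\begin{equation}
\label{eq:bayes}
\E[\sigma]=\E[u^s(t)]\qquad\text{and}\qquad \E[(1-a)\,\sigma]=\E[(1-a)\,u^s(t)].
\end{equation}

\subsection{Bars and Test-Mandatory Admissions}

Let the \emph{bars} $\tc$, $\ts$, and $\tx$ be the zeros of $u^c$, $u^s$, and $u^c+\delta u^s$, respectively. Unless all three coincide, the college is either \emph{less selective} than society ($\tc<\tx<\ts$) or \emph{more selective} ($\ts<\tx<\tc$).

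Test mandatory corresponds to $\tau=-\infty$. In that case
\[
V=\E[a\,(u^c(t)+\delta u^s(t))]-\delta\,\E[u^s(t)^+],
\]
so it is optimal to admit exactly the students with $t>\tx$.

\section{Flexible Imputation}
\label{sec:main}

Two kinds of policy appear in the characterization. \emph{Blind admission} sets $\tau=\infty$ and $\alpha\equiv1$: nobody submits and everybody is admitted. The \emph{cutoff policy at} $\theta\in\R$ sets $\tau=\theta$ and $\alpha(\hat t)=\mathbf 1\{\hat t>\theta\}$: students above $\theta$ submit and are admitted, and the rest are pooled and rejected.

\paragraph{A less selective college.} The first result is DFK's Proposition 2.

\begin{proposition}
\label{prop:less}
Suppose $\tc<\tx<\ts$. Then at least one of the following is optimal:
\begin{enumerate}
\item blind admission;
\item the cutoff policy at $\tx$, which yields the test-mandatory admissions and payoff.
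\end{enumerate}
\end{proposition}

A college that admits non-submitters admits everyone, and then information can only raise its cost. A college that rejects non-submitters sees the score of everyone it admits. Even if rejections were free, it could then do no better than to admit the scores above $\tx$. Those rejections are in fact free, because $\tx<\ts$.

\paragraph{A more selective college.} Following DFK, let $t^\circ$ be any real solution of $L(t^\circ)=\ts$. Set $t^\circ=\infty$ if $L<\ts$ on all of $\R$, and $t^\circ=-\infty$ if $L>\ts$ on all of $\R$. Say that $t^\circ$ \emph{exists} if one of these three cases applies. It always exists when $F$ is atomless, since $L$ is then continuous.

The second result is DFK's Proposition 3, together with their formula for the imputation. The statement also includes the case of equal bars.

\begin{proposition}
\label{prop:more}
Suppose $\ts\le\tx\le\tc$. Then the cutoff policy at some $\theta\in[\tx,\tc]$ is optimal. If $t^\circ$ exists, one can take
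\begin{equation}
\label{eq:formula}
\theta=\begin{cases}
\tx&\text{if }t^\circ\le\tx,\\
t^\circ&\text{if }\tx<t^\circ<\tc,\\
\tc&\text{if }t^\circ\ge\tc.
\end{cases}
\end{equation}
\end{proposition}

The logic is that of Section~\ref{sec:example}. One bound on the payoff peaks at $\tc$ and the other at $\tx$, so their minimum is maximized in between. The first bound is the smaller one to the left of $t^\circ$, and the second to the right. The college therefore moves its cutoff as close to $t^\circ$ as the interval allows.

\section{Further Results}
\label{sec:further}

\subsection{General Policies}

Could the college gain by abandoning imputation? A \emph{general policy} measurably assigns an admission probability to each submitted score and to non-submission, with no monotonicity requirement. The student plays any best response, possibly mixed, so as to maximize the chance of admission. More broadly still, a \emph{signal policy} shows the college and society an arbitrary common signal about $t$ and makes $a$ a function of that signal. A general policy is a signal policy whose signal is the student's report. In both settings, $\sigma$ is the conditional expectation of $u^s(t)$ given the signal and the payoff is \eqref{eq:V}. The identities \eqref{eq:bayes} hold by iterated expectations.

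\begin{proposition}
\label{prop:general}
The policies of Section~\ref{sec:main} remain optimal in the following senses.
\begin{enumerate}
\item If $\tc<\tx<\ts$, the better of the two policies in Proposition~\ref{prop:less} is optimal among general policies.
\item If $\ts\le\tx\le\tc$ and $t^\circ$ exists, the cutoff policy at \eqref{eq:formula} is optimal among signal policies, and hence among general policies.
\end{enumerate}
\end{proposition}

For atomless $F$, this recovers the conclusion of DFK's Appendix B that restricting to imputation costs the college nothing.

\subsection{Discrete Scores}

For discrete $F$, DFK's Appendix B allows a public randomization device. The next example shows that some such proviso is needed, and that part~2 of Proposition~\ref{prop:general} can fail when $t^\circ$ does not exist. The idea of pooling the two extreme states out of three is from \citet[Section 3]{KLZ}.

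\begin{example}
\label{ex:atoms}
Let $t$ equal $-3$, $2$, and $3$ with probabilities $1/5$, $3/5$, and $1/5$. Let $u^s(t)=t$, $u^c(t)=t-10$, and $\delta=9$, so that $(\ts,\tx,\tc)=(0,1,10)$. The function $L$ jumps from $-3$ to $3/4$, so $t^\circ$ does not exist. Cutoffs in $[1,2)$, $[2,3)$, and $[3,10]$ yield $-31/5$, $-34/5$, and $-54/5$, respectively. By Proposition~\ref{prop:more}, the best payoff under imputation is $-31/5$.

Now let the college admit only a submitted score of $2$, and let the other students withhold their scores. The rejected pool has mean zero, so there is no disagreement. The payoff rises to $-24/5$.
\end{example}

\section{Conclusion}

At DFK's optimal policies, a less selective college never pays for a rejection and a more selective college never pays for an admission. Discarding the unpaid cost at the outset is what makes the proof short. The argument also shows that one assumption is unnecessary. No step uses the affinity of $u^c$, so all three propositions hold for any continuous, strictly increasing, $F$-integrable $u^c$ that has a zero.

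\newpage
\appendix

\begin{center}
\LARGE\textbf{Appendix}
\end{center}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:main}}
\label{app:main}

Any acceptance rule $\alpha$ is the average, over $\xi$ uniform on $[0,1]$, of the weakly increasing rules $\mathbf 1\{\alpha>\xi\}$. For fixed $\tau$, the variable $\sigma$ does not depend on $\alpha$, so the payoff \eqref{eq:V} is the average of those rules' payoffs. In bounding $V$, we may therefore take $\alpha$ to be $\{0,1\}$-valued.

\begin{proof}[Proof of Proposition~\ref{prop:less}]
If $\alpha(\tau)=1$, then $a\equiv1$ by monotonicity. Jensen's inequality and \eqref{eq:bayes} give
\[
V=\E[u^c(t)]-\delta\,\E[\sigma^-]\le \E[u^c(t)]-\delta\,(\E[u^s(t)])^-=:B,
\]
and $B$ is the payoff from blind admission.

If $\alpha(\tau)=0$, then every admitted student has submitted. Dropping the rejection cost gives
\[
V\le\E[a\,g(t)]\le\E[g(t)^+],\qquad\text{where } g(t):=u^c(t)-\delta\,u^s(t)^-.
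\]
The function $g$ is strictly increasing, and $g(\tx)=0$ because $u^s(\tx)<0$. So under both test mandatory and the cutoff policy at $\tx$, the admitted students are exactly those with $g(t)>0$, and they all submit. Under both, the rejection cost is zero, since rejected students have $\sigma\le u^s(\tx)<0$. Both therefore earn $\E[g(t)^+]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:more}]
Let $I:=[\tx,\tc]$. For $\theta\in[-\infty,\infty]$, define
\begin{gather*}
C(\theta):=\E[u^c(t);\,t>\theta],\qquad S(\theta):=\E[u^s(t);\,t\le\theta],\\
M(\theta):=C(\theta)-\delta S(\theta)=\E[u^c(t)+\delta u^s(t);\,t>\theta]-\delta\,\E[u^s(t)].
\end{gather*}

By monotonicity, $a=\mathbf 1\{t>\theta\}$ almost surely for some $\theta\in[-\infty,\infty]$. (If the lowest admitted score is an atom, take $\theta$ slightly below it, using the fact that atoms are isolated.) By \eqref{eq:bayes},
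\[
\E[(1-a)\,\sigma^+]\ge\big(\E[(1-a)\,\sigma]\big)^+=S(\theta)^+.
\]
Dropping the admission cost therefore gives
\begin{equation}
\label{eq:min}
V\le C(\theta)-\delta S(\theta)^+=\min\{C(\theta),M(\theta)\}=:W(\theta).
\end{equation}
For $\theta\in I$, the cutoff policy at $\theta$ earns exactly $W(\theta)$: its admitted students have $t>\theta\ge\ts$, and its rejected students share a single value of $\sigma$. It remains to show that $W$ attains its maximum in $I$.

By the signs of their integrands, $C$ rises up to $\tc$ and then falls, and $M$ rises up to $\tx$ and then falls (all weakly). So their minimum $W$ rises on $[-\infty,\tx]$ and falls on $[\tc,\infty]$. On $I$, it is continuous if $F$ is atomless and takes finitely many values if $F$ is discrete. Hence it has a global maximizer in $I$.

Finally, suppose $t^\circ$ exists. Since $S(\theta)=F(\theta)\,u^s(L(\theta))$ and $L$ is weakly increasing, $S(\theta)\le0$ for real $\theta\le t^\circ$ and $S(\theta)\ge0$ for real $\theta\ge t^\circ$. Within $I$, then, $W$ equals the rising function $C$ up to $t^\circ$ and the falling function $M$ from $t^\circ$ on. This gives \eqref{eq:formula}.
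\end{proof}

\subsection{Proof for Section~\ref{sec:further}}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The notation is that of Appendix~\ref{app:main}.

\underline{Part 1}. Let $p$ be the admission probability of a non-submitter. Because the student best responds, $a\ge p$, and $a>p$ only if the score is submitted. Drop the rejection cost and write $a=p+(a-p)$ to get
\[
V\le p\,\E[u^c(t)-\delta\sigma^-]+\E[(a-p)\,g(t)]\le pB+(1-p)\,\E[g(t)^+].
\]
The second inequality uses Jensen's inequality, \eqref{eq:bayes}, and $0\le a-p\le1-p$. The right-hand side is an average of the payoffs from the two policies in Proposition~\ref{prop:less}.

\underline{Part 2}. Let $\theta$ be given by \eqref{eq:formula}. There is $\lambda\in[0,1]$ with
\[
u^c(\theta)+\lambda\delta u^s(\theta)=0\qquad\text{and}\qquad\lambda S(\theta)=S(\theta)^+.
\]
Indeed, if $S(\theta)>0$, then $\theta>t^\circ$, so $\theta=\tx$ and $\lambda=1$ works. If $S(\theta)<0$, then $\theta<t^\circ$, so $\theta=\tc$ and $\lambda=0$ works. If $S(\theta)=0$, a suitable $\lambda$ exists because $u^c(\theta)\le0\le u^c(\theta)+\delta u^s(\theta)$.

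For any signal policy, drop the admission cost and use $\sigma^+\ge\lambda\sigma$ and \eqref{eq:bayes}:
\begin{align*}
V&\le\E\big[a\,u^c(t)-(1-a)\,\lambda\delta u^s(t)\big]\\
&\le\E\big[\max\{u^c(t),-\lambda\delta u^s(t)\}\big]=C(\theta)-\lambda\delta S(\theta)=W(\theta).
\end{align*}
The first equality holds because $u^c+\lambda\delta u^s$ is increasing and vanishes at $\theta$. The cutoff policy at $\theta$ earns $W(\theta)$, so it is optimal.
\end{proof}

\end{document}
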